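# Robust Multicast Beamforming over Rayleigh MIMO Channels: Semidefinite Relaxation Is Tight with High Probability for Nearly $N^{1/3}$ Large-Array Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study worst-case robust multicast beamforming in a multiple-input multiple-output (MIMO) cognitive radio (CR) network with $N$ transmit antennas, $M$ secondary receivers and $K$ primary users. Huang, Li, Ma and Zhang showed that a parameterized semidefinite programming (SDP) relaxation of this problem is tight for up to three receivers. For independent Rayleigh channels, we prove that the same relaxation has a unique, rank-one solution with probability $1-O((M+K)^2N^{-2/3}\log^3N)$. We assume that each receiver has $\Omega(N^{3/5})$ antennas, that there are $O(N)$ receive antennas in total, and that the specifications obey explicit scaling and strict feasibility conditions. Thus $o(N^{1/3}/\log^{3/2}N)$ receivers can be handled exactly. The exponent $1/3$ is optimal: for a symmetric family satisfying the same assumptions, tightness fails with probability tending to one once $M\ge N^{1/3}\log N$.**

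***Index Terms*—Robust multicast beamforming, MIMO cognitive radio networks, semidefinite programming relaxation, rank-one solution, random matrices.**

## I. Introduction

A multi-antenna secondary transmitter can share spectrum with primary users by steering its signal away from them. When it sends one message to several receivers, choosing the beamformer of least power is a non-convex quadratically constrained quadratic program (QCQP). It is therefore useful to know how many receivers a convex relaxation can handle without loss.

Let us first review some related works. Multicast beamforming was shown to be NP-hard in [2] and was extended to CR networks in [3]. For norm-bounded channel errors, Huang, Li, Ma and Zhang [1] derived a parameterized SDP relaxation. Using rank-one decomposition theorems such as [4], they proved it tight when $M+K=2$, or $M+K=3$ and $N\ge3$.

No such statement holds for all channels with four receivers. Indeed, take four rank-one projectors on $\mathbb C^2$ that sum to $2I$ and span the Hermitian matrices. Then $I/2$ is the only unit-trace covariance that gives each of them gain at least $1/2$. For more receivers, the available results include approximation bounds [5], branch-and-bound methods [6], and algebraic algorithms whose exponent grows with the number of constraints [7], [8]. The closest probabilistic results are those of Burer and Ye [9], whose constraint matrices have independent Gaussian eigenvalues, and of Wang and Kılınç-Karzan [10], who treat a fixed number of constraints with Gaussian coefficients. Neither model covers multicast channels.

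In this paper, we show that for Rayleigh channels the admissible number of receivers grows from three to $N^{1/3}$, up to logarithmic factors, and that this exponent is sharp. The receivers may have different array sizes, targets and error radii. The guarantee is probabilistic, and it needs large receive arrays and well-scaled, strictly feasible specifications, as stated in (A1)–(A3) below. It does not cover single-antenna receivers.

The proof counts stationary points by the Kac–Rice formula, as is done for random landscapes [11], [12]. We compare the stationary points lacking a dual certificate with the certified points of slightly shifted problems, each of which has at most one. We also need spectral edge estimates of the kind found in [13], [14]. Since we require exponential failure probabilities, we derive these directly.

The paper is organized as follows. Section II gives the model. Section III states both theorems and proves the first from four auxiliary results. Section IV concludes, and the remaining proofs are in the Appendix.

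## II. System Model and Problem Formulation

Put $L=M+K$, with $M\ge1$. Receivers $1,\dots,M$ are secondary and have sign $e_i=1$. The others are primary and have $e_i=-1$. Receiver $i$ has $n_i$ antennas, nominal channel $H_i\in\mathbb C^{N\times n_i}$ and error radius $\epsilon_i\ge0$. Let $a_i>0$, where $a_i^2$ is its required signal power or its interference limit. The robust problem of [1] is

$$\begin{aligned}\min_w\quad&\|w\|^2\\ \text{s.t.}\quad&e_i\big(\|(H_i+\Delta_i)^Hw\|^2-a_i^2\big)\ge0\quad\text{for all }\|\Delta_i\|_F\le\epsilon_i\text{ and all }i.\end{aligned}\tag{1}$$

Write $H=[H_1,\dots,H_L]$, $A_i=H_iH_i^H$, $q_i(X)=\operatorname{tr}(A_iX)$, $q(u)=q(uu^H)$ and $\gamma_i(s)=a_is+e_i\epsilon_i$. By [1, Sec. III-A], the substitution $w=u/s$ turns (1) into

$$\max_{s>0,\ \|u\|=1}\ s\quad\text{s.t.}\quad e_i\big(\sqrt{q_i(u)}-\gamma_i(s)\big)\ge0,\ \forall i.\tag{2}$$

The relaxation (12) of [1], with $t=1/s$ and $W=X/s^2$, is

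$$\max_{s>0,\ X\succeq0,\ \operatorname{tr}X=1}\ s\quad\text{s.t.}\quad e_i\big(\sqrt{q_i(X)}-\gamma_i(s)\big)\ge0,\ \forall i.\tag{3}$$

The entries of $H$ are independent $\mathcal N_{\mathbb C}(0,1)$ variables, and all other data are deterministic. Unequal path losses can be absorbed into $a_i$ and $\epsilon_i$. Define the convex function

$$\varphi(s)=\sum_i\max\{e_i(\gamma_i(s)-\sqrt{n_i}),0\}^2 .$$

For a fixed $\beta\in(0,1)$, we assume the following.

- **(A1)** $\sum_in_i\le N/\beta$, and $n_i\ge\beta N^{3/5}$ for all $i$.
- **(A2)** $\varphi(s)\le(1-\beta)N$ for some $s>0$. Let $s_0$ be the largest root of $\varphi(s)=N$.
- **(A3)** $\beta\sqrt{n_i}\le\gamma_i(s_0)\le\sqrt{n_i}/\beta$ and $\epsilon_i\le\sqrt{n_i}/\beta$ for all $i$.

Condition (A2) is strict feasibility in the large-system limit. Condition (A3) puts each specification on the scale $\sqrt{n_i}$ of the amplitude received from a fixed beam.

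## III. Tightness of the SDP Relaxation

### A. A solvable class with many receivers

*Theorem 3.1:* Suppose that (A1)–(A3) hold and $N\ge2$. There is a constant $C$, depending only on $\beta$, such that the following holds with probability at least

$$1-C\,(M+K)^2N^{-2/3}\log^3N .$$

Problem (3) has a unique optimal solution $(X^\star,s^\star)$, and $X^\star=uu^H$ has rank one. Hence $u/s^\star$ is globally optimal for (1). Moreover, $|s^\star/s_0-1|\le CN^{-4/9}$.

*Theorem 3.2:* Let $K=0$, $n_i=n$, $N=4Mn$, $a_i=a$ and $\epsilon_i=\epsilon\le\sqrt n$. Suppose that $N\to\infty$ with $M\ge N^{1/3}\log N$. With probability tending to one, (3) is feasible and its optimal value exceeds every feasible value of (2).

*Proof:* See Appendix E. ■

For $M\le N^{2/5}$, the instances of Theorem 3.2 satisfy (A1)–(A3) with $\beta=1/4$. The exponent $1/3$ is therefore optimal within the class of Theorem 3.1.

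The rest of this section proves Theorem 3.1. Positive constants $c,C$ depend only on $\beta$ and may change between occurrences. For matrices, $\|\cdot\|$ is the spectral norm. Vectors are squared entrywise. We rescale the $a_i$ so that $s_0=1$, and put

$$\ell=(\log N)^{9/8},\quad\delta=\Big(\frac\ell N\Big)^{1/3},\quad\delta_0=C_0\Big(\frac{\log N}N\Big)^{1/3},\quad\rho_*=\Big(\frac{L\ell}N\Big)^{1/3},\quad\Delta=\rho_*^2N,$$

where $C_0$ is a large constant. The claimed failure probability is $C(L\ell\delta)^2$. We may thus assume that $N$ is large and that

$$L\ell\delta\le1,\qquad\text{whence}\qquad\Delta\le N^{5/9}=o(\min_in_i).\tag{4}$$

### B. Multipliers and the spectral edge

For $\lambda\in\mathbb R^L$, let $A(\lambda)=\sum_i\lambda_iA_i$ and

$$z_\lambda(r)=\frac Nr+\sum_i\frac{n_i\lambda_i}{1-\lambda_ir},\qquad r>0,\quad\max_i\lambda_ir<1.$$

This is the classical inverse Stieltjes transform [15]. Call $\mu$ *normalized* if

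$$-C\le\mu_i\le1-c\quad\text{and}\quad\sum_i\frac{n_i\mu_i^2}{(1-\mu_i)^2}=N.$$

The function $r^2z_\mu'(r)+N=\sum_in_i(\mu_ir)^2/(1-\mu_ir)^2$ is increasing. Hence $z_\mu$ is minimized at $r=1$, and $-z_\mu'(r)\asymp N(1-r)$ on $[r_0,1]$ for any fixed $r_0>0$.

If $\mu=r(\lambda)\lambda$ is normalized for some $r(\lambda)>0$, define $E(\lambda)=\min_rz_\lambda(r)$ and $\bar q_i(\lambda)=n_i/(1-\mu_i)^2$. For any two such vectors $\lambda,\lambda'$,

$$E(\lambda)=\lambda\cdot\bar q(\lambda)\ge\lambda\cdot\bar q(\lambda').\tag{5}$$

To see this, sum $\mu_iy_i^2\le(y_i-\sqrt{n_i})^2+n_i\mu_i/(1-\mu_i)$ at $y_i=\bar q_i(\lambda')^{1/2}$. Equality holds when $\lambda'=\lambda$.

We shall also need matrices of slightly reduced size. Let $B=[B_1,\dots,B_L]$ be standard complex Gaussian, with $N'\in[N-L,N]$ rows and block widths $n_i'\in\{n_i-1,n_i\}$. For normalized $\mu$, set

$$D=\operatorname{diag}(\mu_iI_{n_i'}),\quad S=BDB^H,\quad R(x)=(xI-S)^{-1},\quad Q(x)=D+DB^HR(x)BD,$$

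$$F(x,r)=\log N'!-N'\log r+xr+\sum_in_i'\log(1-\mu_ir).$$

*Lemma 3.3:* Let $E=E(\mu)$ and $C_1(\log N/N)^{1/3}\le\rho\le N^{-1/5}$, where $C_1$ is a large constant.

1) If $|x-E|\le\rho^2N$, then $\mathbb E\det(xI-S)^4\le N^C\exp(4F(x,1)+C\rho^4N)$.

2) There is an event $\mathcal T_\rho$ of probability at least $1-e^{-c\rho^3N}$ with the following properties. On it, $\|B\|^2\le CN$, $\lambda_{\max}(S)\le E+\rho^2N$, and at least $c\rho^3N$ eigenvalues of $S$ exceed $E-C\rho^2N$. Moreover, for $x\in[E+2\rho^2N,E+3\rho^2N]$,

$$\begin{aligned}\operatorname{tr}R(x)&=1+O(\rho),&\operatorname{tr}R(x)^2&\le C/(\rho N),\\ \operatorname{tr}Q(x)&=E-N+O(\rho N),&\log\det(xI-S)&=F(x,1)+O(\rho^3N).\end{aligned}$$

*Proof:* See Appendix A. ■

### C. Locating the optimal beamformer

Let $y_i(s)=\max\{\gamma_i(s),\sqrt{n_i}\}$ for secondary receivers, and $y_i(s)=\min\{\gamma_i(s),\sqrt{n_i}\}$ for primary users. The vector $\lambda_i^\circ=1-\sqrt{n_i}/y_i(1)$ is normalized, with $\bar q(\lambda^\circ)=y(1)^2$ and $\lambda^\circ\cdot\gamma(1)^2=E(\lambda^\circ)$. By convexity and (A2),

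$$2\sum_i\lambda_i^\circ\gamma_i(1)a_i=\varphi'(1)\ge\beta N.\tag{6}$$

Since $a_i\le C\sqrt{n_i}$, some secondary receiver has $\lambda_i^\circ\ge c$. We label it $1$. For a small constant $b$, let

$$\mathcal B=\{\lambda:\ \lambda_1=\lambda_1^\circ,\ |\lambda_i-\lambda_i^\circ|\le b,\ e_i\lambda_i\ge0\ \ \forall i\}.$$

Whenever $\|\lambda-\lambda^\circ\|_\infty\le2b$, the number $r(\lambda)$ exists and equals $1+O(b)$. For $\lambda\in\mathcal B$ and $|s-1|\le b$, relations (5) and (6) give

$$\lambda\cdot\gamma(1)^2\le\lambda\cdot y(1)^2\le E(\lambda),\qquad\frac{\beta N}2\le\frac{d}{ds}\,\lambda\cdot\gamma(s)^2\le CN.\tag{7}$$

Let $\mathcal D$ be the set of triples $(\lambda,s,q)$ with $\lambda\in\mathcal B$ and $|s-1|\le C\Delta/N$ that satisfy

$$e_i(q_i-\gamma_i(s)^2)\ge0,\qquad\lambda_i(q_i-\gamma_i(s)^2)=0,\quad\forall i,\tag{8}$$

and, with $\mu=r(\lambda)\lambda$ and $\nu=\mu\cdot q$,

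$$\sum_in_i(\mu_i-\lambda_i^\circ)^2+\sum_i\frac{(q_i-\bar q_i(\mu))^2}{n_i}\le C\Delta,\qquad-C\Delta\le\nu-E(\mu)\le\delta_0^2N.\tag{9}$$

*Proposition 3.4:* With probability at least $1-C/N$, it holds that

1) $\|H\|^2\le CN$, and every $s$ feasible for (3) is at most $1+b$;

2) problem (2) has an optimal solution $(u,s)$, and there is a $\lambda$ such that $(\lambda,s,q(u))\in\mathcal D$ and $u$ is an eigenvector of $A(\lambda)$.

*Proof:* See Appendix B. ■

### D. Counting stationary points

Fix a deterministic vector $p$ with $|p_i|\le Cn_i$, to be chosen in Lemma 3.5, and let $0\le\theta\le C\Delta/N$. A *$\theta$-stationary point* consists of $(\lambda,s,q)\in\mathcal D$ and a unit eigenvector $u$ of $A(\lambda)$, taken up to phase, such that $q(u)=q+\theta p$. The eigenvalue of $A(\mu)$ at $u$ is then $\nu_\theta=\nu+\theta\,\mu\cdot p$. We call the point *certified* if this eigenvalue is the largest one and is simple.

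Write $A_iu=q_i(u)u+\sqrt{q_i(u)}\,g_i$ with $g_i\perp u$, and put $\Gamma=[g_1,\dots,g_L]$. The eigenvector equation says that $\Gamma\alpha=0$, where $\alpha$ is the unit vector proportional to $(\mu_i\sqrt{q_i(u)})_i$.

For fixed $u$, the $q_i(u)$ are independent Gamma$(n_i)$ variables. Given $u^HH$, rotate the columns of $H_i$ so that the first points along $H_i^Hu$. The component of $H_i$ in $u^\perp$ then consists of $g_i$ and $n_i-1$ further columns, all independent and standard Gaussian.

Now condition on $\Gamma\alpha=0$. The range $\mathcal G$ of $\Gamma$ has dimension $L-1$ almost surely. Split the further columns into a matrix $Y$ of components in $\mathcal G$ and a matrix $B$ of components in $u^\perp\cap\mathcal G^\perp$. Then $\Gamma,Y,B$ are independent, and $B$ is as in Lemma 3.3 with $N'=N-L$ and $n_i'=n_i-1$. In particular, the law of $B$ does not depend on $\theta$.

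On $u^\perp$, the matrix $\nu_\theta I-A(\mu)$ has the diagonal block $\nu_\theta I-S$. The Schur complement of this block is

$$\Sigma(\nu_\theta),\qquad\text{where}\quad\Sigma(x)=xI-\Gamma\operatorname{diag}(\mu)\Gamma^H-YQ(x)Y^H\quad\text{on }\mathcal G.$$

Abbreviate $\Sigma=\Sigma(\nu_\theta)$. The point is certified exactly when $\nu_\theta I-S\succ0$ and $\Sigma\succ0$. Let $\mathcal I=\{i\ge2:\lambda_i\ne0\}$ and

$$T=\{d\in\mathcal G:\Re\,g_i^Hd=0\ \ \forall i\in\mathcal I\},\qquad J=\det(\Re\,\Gamma_{\mathcal I}^H\Gamma_{\mathcal I})\,\big|\det(\Sigma|_T)\big|.$$

Here $\Sigma|_T$ is regarded as a real quadratic form, and empty determinants equal one.

For each $\mathcal I$, apply the Kac–Rice (coarea) formula [16, Ch. 6] to the eigenvector equation and the equations $q_i(u)=\gamma_i(s)^2+\theta p_i$, $i\in\mathcal I\cup\{1\}$. The unknowns are $(u,\lambda_{\mathcal I},s)$. The $\lambda$-weighted sum of the scalar equations has zero derivative in $u$, so the Jacobian is block triangular. One block is the derivative in (7), divided by $\lambda_1$. The other is a multiple of $\nu_\theta I-A(\mu)$ bordered by the vectors $\sqrt{q_i(u)}g_i$, $i\in\mathcal I$. Consequently, the expected number of $\theta$-stationary points with a property $\mathcal X$ is

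$$\int_{\mathcal D}\omega(\theta)\,\mathbb E\big[\det(\nu_\theta I-S)^2\,J\,1_{\mathcal X}\big]\,d\pi,\tag{10}$$

where, with $q^\theta=q+\theta p$,

$$\omega(\theta)=\prod_i(q_i^\theta)^{n_i-1}e^{-q_i^\theta}\cdot\prod_{i\in\mathcal I}q_i^\theta\cdot\Big(\sum_i\mu_i^2q_i^\theta\Big)^{-(N-1)}.$$

On the piece of $\mathcal D$ belonging to $\mathcal I$, the measure $\pi$ is Lebesgue measure in $\lambda_{\mathcal I}$, $s$ and the remaining $q_i$, multiplied by a function of $(\lambda,s)$. We use only that $\pi$ does not depend on $\theta$.

The equations are a submersion in $H$. Their solution set is therefore a manifold of the same dimension as the channel space, and its null subsets project to null sets of channels. Thus, for each $\theta$, almost surely every stationary point has $\operatorname{rank}\Gamma=L-1$, $\det(\nu_\theta I-S)\ne0$, and strict complementarity in (8).

Almost surely, there is at most one certified $\theta$-stationary point. If $(u,\lambda,s)$ and $(u',\lambda',s')$ are two, then

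$$\lambda\cdot(\gamma(s')^2+\theta p)\le\lambda\cdot q(u')\le\lambda\cdot q(u)=\lambda\cdot(\gamma(s)^2+\theta p).\tag{11}$$

By (7) and symmetry, $s=s'$. Equality in (11) forces $u=u'$ up to phase. Then $\operatorname{rank}\Gamma=L-1$ and $\lambda_1=\lambda_1'$ force $\lambda=\lambda'$. Writing $I(\theta)$ for the integrand of (10) for certified points, we obtain

$$\int_{\mathcal D}I(\theta)\,d\pi\le1.\tag{12}$$

Two further estimates allow us to compare different values of $\theta$.

*Lemma 3.5:* The vector $p$ can be chosen so that, throughout $\mathcal D$,

$$\mu\cdot p\asymp N,\qquad\omega(\theta)e^{2\nu_\theta}=\omega(0)e^{2\nu}e^{O(\theta\Delta)}.$$

*Proof:* See Appendix C. ■

Call a stationary point *second-order* if $\nu_\theta I-S\succ0$ and $\Sigma|_T\succeq0$.

*Lemma 3.6:* There is a number $j>0$, depending on $\lambda$ but not on $\theta$, such that $J\le C^Lj$ at every second-order point with $\|H\|^2\le CN$. Further, fix $B\in\mathcal T_\rho$ with $\lambda_{\max}(S)<\nu_\theta\le E(\mu)+3\rho^2N$. With probabilities taken over $(\Gamma,Y)$, the following hold.

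1) Let $\delta\le\rho\le2\rho_*$. Outside an exceptional event of probability $e^{-cL\ell}$, the second-order property implies $J\le Cje^{CL\rho}$. If $\rho=\delta$ and $\nu_\theta-\lambda_{\max}(S)\ge C_2L\ell$, where $C_2$ is a large constant, then also $\Sigma\succ0$ outside this event.

2) Let $\rho\in\{\delta_0,\delta\}$ and $\nu_\theta-\lambda_{\max}(S)\ge1/\delta$. With probability at least $1/2$, we have $\Sigma\succ0$ and $J\ge cj$.

*Proof:* See Appendix D. ■

### E. Proof of Theorem 3.1

The optimum in Proposition 3.4 is a $0$-stationary point. Its active constraint gradients in $(u,s)$ are linearly independent, by (7) and $\operatorname{rank}\Gamma=L-1$. The second-order necessary conditions therefore show that it is a second-order point.

Suppose it is certified, and let $(X,s')$ be feasible for (3) with $s'\ge s$. Then $s'\le1+b$, and (11) holds with $\theta=0$ and $q(X)$ in place of $q(u')$. Hence $s'=s$ and $X=uu^H$. The bound on $s^\star$ follows from (4) and the definition of $\mathcal D$.

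It remains to bound (10), at $\theta=0$, for uncertified second-order points with $\|H\|^2\le CN$. Fix a point of $\mathcal D$, and write $E=E(\mu)$ and $I_*=\sum_{0\le k\le C\Delta}I(k/N)$.

*Step 1: a reference level.* Choose $\theta\in N^{-1}\mathbb Z$ with $\nu_\theta\in[E+2\delta_0^2N,E+3\delta_0^2N]$. Lemmas 3.3 and 3.6 with $\rho=\delta_0$ give

$$I(\theta)\ge N^{-C}j\,\omega(\theta)e^{2F(\nu_\theta,1)}.$$

Suppose that $\delta\le\rho\le2\rho_*$ and $|\nu-E|\le C\rho^2N$. Then $\theta\le C\rho^2$, and each of $\theta\Delta$, $\rho^4N$ and $\log N$ is $o(\rho^3N)$. Also, $F(x,1)$ is affine in $x$ with slope one. The Cauchy–Schwarz inequality, Lemma 3.3(1) and Lemma 3.5 now give, for any event $\mathcal X$ of $(\Gamma,Y,B)$,

$$j\,\omega(0)\,\mathbb E[\det(\nu I-S)^21_{\mathcal X}]\le\mathbb P(\mathcal X)^{1/2}e^{o(\rho^3N)}I_*.\tag{13}$$

*Step 2: atypical spectra.* Consider the scales $\rho=2^k\delta<2\rho_*$, $k\ge0$, and select the smallest for which $\mathcal T_\rho$ holds.

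With probability at most $e^{-cL\ell}$, either no scale is selected or the exceptional event of Lemma 3.6(1) occurs at the selected scale. Using $J\le C^Lj$ and (13) with $\rho=\rho_*$, this case contributes at most $e^{-c\ell}I_*$ to the integrand.

Suppose next that the selected scale is $\rho>\delta$ and the exceptional event does not occur. Then $\mathcal T_{\rho/2}$ fails, which has probability at most $e^{-c\rho^3N}$. At a second-order point, $\nu>\lambda_{\max}(S)\ge E-C\rho^2N$, so (13) applies. Moreover, $J\le Cje^{CL\rho}$, and $L\rho=o(\rho^3N)$ by (4). These scales together contribute at most $e^{-c\ell}I_*$.

*Step 3: a small spectral gap.* In the remaining case, $\mathcal T_\delta$ holds and $J\le Cj$. By Lemma 3.6(1), an uncertified point must have

$$0<\nu-\lambda_{\max}(S)<C_2L\ell.\tag{14}$$

Take $\theta_0=C/(\delta N)$, with $C$ chosen so that $g=\nu_{\theta_0}-\nu\ge1/\delta$ throughout $\mathcal D$. Then $g=O(1/\delta)$ and $\nu+g\le E+2\delta^2N$. It follows that $\operatorname{tr}R(\nu+g)\ge1-C\delta$.

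Use (14) for the smallest eigenvalue of $\nu I-S$, and use $\log(1+g/z)\ge g/(z+g)$ for every other eigenvalue $z$. This gives

$$\frac{\det((\nu+g)I-S)^2}{\det(\nu I-S)^2}\ge\Big(\frac g{C_2L\ell}\Big)^2e^{2g\operatorname{tr}R(\nu+g)-2}\ge\frac{c\,e^{2g}}{(L\ell\delta)^2}.$$

Lemma 3.5 gives $\omega(\theta_0)e^{2g}\ge c\,\omega(0)$. For the same $B$, Lemma 3.6(2) shows that the $\theta_0$-stationary point is certified and has $J\ge cj$ with probability at least $1/2$. This case therefore contributes at most $C(L\ell\delta)^2I(\theta_0)$.

Integrating over $\mathcal D$ and using (12), we bound the total failure probability by

$$C/N+Ne^{-c\ell}+C(L\ell\delta)^2\le CL^2N^{-2/3}\log^3N.\qquad■$$

We remark that on the same event, the search over $t$ in [1] can be replaced by bisection. The function

$$s\mapsto\max_{X\succeq0,\ \operatorname{tr}X=1}\ \min_{\lambda\in\mathcal B}\ \lambda\cdot(q(X)-\gamma(s)^2)$$

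is evaluated by one SDP. By (7), it decreases at rate at least $\beta N/2$ on $|s-1|\le b$. It vanishes at $s^\star$, where $uu^H$ is its only maximizer.

## IV. Conclusion

For Rayleigh MIMO channels satisfying (A1)–(A3), the relaxation of [1] is tight with high probability for $o(N^{1/3}/\log^{3/2}N)$ receivers. Within the same class, it can fail with high probability for $N^{1/3}\log N$ receivers. The results are asymptotic, and the constants have not been optimized. Closing the logarithmic gap, and treating small receive arrays or correlated fading, remain open.

## Appendix

We use standard Gaussian singular value bounds and Bernstein's inequality [19]. In particular, for a standard complex Gaussian vector $\xi$ and a Hermitian matrix $V$, the form $\xi^HV\xi$ lies within $C(\sqrt t\|V\|_F+t\|V\|)$ of its mean with probability at least $1-2e^{-t}$.

### A. Proof of Lemma 3.3

*Moments.* The matrix $Z=xI-S$ is unitarily invariant in law. For small Hermitian $V$,

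$$\mathbb E e^{\operatorname{tr}VZ}=\det f(V),\qquad f(t)=e^{xt}\prod_i(1+\mu_it)^{-n_i'}.$$

Expand both sides in the Schur polynomials $s_\sigma(V)$; see [17] for these expansions. On the left, the coefficient is $\mathbb Es_\sigma(Z)/\prod_{(i,k)\in\sigma}(N'+k-i)$. On the right, the Cauchy and dual Jacobi–Trudi identities give $\det[\chi_{\sigma_i'-i+k}]$, where $\sigma'$ is the conjugate partition and

$$\sum_k\chi_kt^k=1/f(-t)=e^{xt}\prod_i(1-\mu_it)^{n_i'}.$$

The rectangle with $N'$ rows and four columns yields

$$\mathbb E\det Z^4=\prod_{k=0}^3\frac{(N'+k)!}{k!}\cdot\det[\chi_{N'-i+k}]_{i,k=1}^4.$$

On the circle $|t|=r\le1$, the function $\log|1/f(-t)|$ is concave in $\cos\arg t$. Its maximum is at $t=r$ provided that

$$x\ge v(r):=\sum_i\frac{n_i'\mu_i}{(1-\mu_ir)^2}.$$

Under this condition, Cauchy's estimate gives

$$\mathbb E\det Z^4\le N^Ce^{4F(x,r)}.\tag{15}$$

On $[r_0,1]$ we have $v'\asymp N$, $v(1)=E+O(L)$, and

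$$\partial_rF(x,r)=x-z_\mu(r)+O(L).\tag{16}$$

Since $L=o(\rho^2N)$, taking $r=1-C\rho^2$ proves part 1.

*Two-sided bounds on the determinant.* Put $t=\kappa\rho^3N$ for a small constant $\kappa$, and write $m(x)=\operatorname{tr}R(x)$. Work on the event $\|B\|^2\le CN$. There is a constant $r_0>0$ with $m(x)\ge r_0$ for $\lambda_{\max}(S)<x\le CN$. The variable

$$U=\pi^{-N'}\int_{r_0/2\le\|w\|^2\le1+c}\exp\big(F(x,\|w\|^2)-w^HZw\big)\,dw$$

does not depend on $x$. Since $\mathbb Ee^{w^HSw}=\prod_i(1-\mu_i\|w\|^2)^{-n_i'}$, its mean is $N'\int dr/r=O(N)$.

For $Z\succ0$, the product $U\det Z$ is the expectation of the truncated function $e^{F(x,\|w\|^2)}$ under $w\sim\mathcal N_{\mathbb C}(0,Z^{-1})$. Under this law, $\|w\|^2$ is a sum of independent exponential variables. It is thus log-concave, with mean $m(x)$ and variance at most $m(x)^2$. A log-concave density of unit variance is bounded below on a fixed neighborhood of its mean [18]. So, if $m(x)\le1$, then $\|w\|^2$ is within $1/N$ of $m(x)$ with probability at least $c/N$.

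Apply Markov's inequality to $U$, and to (15) at the integers $x\in[E+\rho^2N,CN]$. With probability $1-e^{-c\rho^3N}$, for all $\lambda_{\max}(S)<x\le CN$,

$$\log\det Z\ge F(x,m(x))-2t\quad\text{if }m(x)\le1,\tag{17}$$

$$\log\det Z\le\min_{r_0\le r\le1}F(x,r)+2t\quad\text{if }x\ge E+\rho^2N.\tag{18}$$

For noninteger $x$, (18) follows by monotonicity.

*The edge.* Put $x_k=E+k\rho^2N$. The equation $m(x)=1$ has a root in $(\lambda_{\max}(S),CN]$. If this root were at least $x_1$, then (16) would give $F(x,1)-F(x,1-c\rho)\ge c\rho^3N$ there. For small $\kappa$, this contradicts (17) and (18). Hence $\lambda_{\max}(S)<x_1$, and $m\le1$ on $[x_1,\infty)$.

For bounded $k\ge1$, define $r_k<1$ by $z_\mu(r_k)=x_k$. Then $1-r_k\asymp\sqrt k\rho$, and (16) gives

$$F(x_k,r)-F(x_k,r_k)\ge cN\rho(r-r_k)^2-CL|r-r_k|,\qquad r\in[r_0,1].$$

Together with (17) and (18), this shows that $|m(x_k)-r_k|\le C\sqrt\kappa\rho$. The claims on $\operatorname{tr}R$ and $\log\det Z$ follow. So does the claim on $\operatorname{tr}R^2$, because $\operatorname{tr}R(x)^2\le(m(x_1)-m(x))/(x-x_1)$.

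Suppose that fewer than $t$ eigenvalues exceed $E-k\rho^2N$. They contribute at most $\kappa\rho$ to $m$ on $[x_2,x_k]$. The contribution $\hat m$ of the other eigenvalues has a derivative that varies by a factor of at most four on this interval. Therefore

$$c\rho-\kappa\rho\le\hat m(x_2)-\hat m(x_3)\le\frac{4(m(x_2)-m(x_k))}{k-2}\le\frac{C\sqrt k\,\rho}{k-2}.$$

This is impossible for small $\kappa$ and a large constant $k$.

*The trace of $Q$.* Let $V=BD^2B^H$ and $S_\pm=S\pm\varepsilon V$, where $\varepsilon=c\rho^2$ is small enough that $\|\varepsilon V\|\le\rho^2N$. For $x\in[x_2,x_3]$, matrix monotonicity gives $\operatorname{tr}(xI-S_\pm)^{-1}\in[1-C\rho,1]$.

The proof of (17) did not use normalization, so it applies to $S_\pm$. We include these two events in $\mathcal T_\rho$. With $v_0=\sum_in_i\mu_i^2/(1-\mu_i)$, concavity of $\log\det$ and (18) give

$$F(x,1)\mp\varepsilon v_0-C\rho^3N\le\log\det(xI-S_\pm)\le F(x,1)+2t\mp\varepsilon\operatorname{tr}(VR(x)).$$

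Thus $\operatorname{tr}(VR(x))=v_0+O(\rho N)$. Finally, $\operatorname{tr}Q=\operatorname{tr}D+\operatorname{tr}(VR)$ and $\operatorname{tr}D+v_0=E-N+O(L)$. ■

### B. Proof of Proposition 3.4

Work on the event $\|H\|^2\le CN$. Both $E(\lambda)$ and the eigenvalues of $A(\lambda)$ are then $CN$-Lipschitz in $\|\cdot\|_\infty$ on the sets used below.

*An upper bound on $s$.* By (6) and the Cauchy–Schwarz inequality, $\sum_{i\le M}a_i^2\ge cN$. Hence feasibility in (3) forces $s\le C$. For $1\le s\le C$, set

$$\hat y_i=\sqrt{n_i}+\sqrt{N/\varphi(s)}\,(y_i(s)-\sqrt{n_i}),\qquad\mu_i(s)=1-\sqrt{n_i}/\hat y_i.$$

The vector $\mu(s)$ is normalized and Lipschitz in $s$. If $(X,s)$ is feasible, then

$$\mu(s)\cdot q(X)-E(\mu(s))\ge\mu(s)\cdot(y(s)^2-\hat y^2)\ge\sqrt N\big(\sqrt{\varphi(s)}-\sqrt N\big)\ge cN(s-1).$$

Apply Lemma 3.3 to $A(\mu(s))$ on a grid of mesh $1/N$, with $\rho$ a large multiple of $(\log N/N)^{1/3}$. With probability $1-C/N$, every feasible $s$ satisfies

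$$s\le1+C(\log N/N)^{2/3}.\tag{19}$$

*Uniform spectral bounds.* Apply Lemma 3.3 with $\rho=\rho_*$ on a $1/N$-net of $\|\lambda-\lambda^\circ\|_\infty\le2b$. The failure probability is at most $N^Le^{-cL\ell}\le1/N$. Outside this event, for all these $\lambda$, the $L+2$ largest eigenvalues of $A(\lambda)$ are $E(\lambda)+O(\Delta)$.

We claim that, for $\lambda\in\mathcal B$ and any unit vector $u$,

$$\lambda\cdot q(u)\ge E(\lambda)-C\Delta\quad\Longrightarrow\quad\sum_i(q_i(u)-\bar q_i(\lambda))^2/n_i\le C\Delta.\tag{20}$$

Indeed, for $\|d\|_\infty\le b$,

$$E(\lambda+d)\le z_{\lambda+d}(r(\lambda))\le E(\lambda)+d\cdot\bar q(\lambda)+C\sum_in_id_i^2.$$

So $f=q(u)-\bar q(\lambda)$ satisfies $d\cdot f\le C\sum_in_id_i^2+C\Delta$. Optimizing over $d$ gives $\sum_i\min\{f_i^2/n_i,|f_i|\}\le C\Delta$. By (4), this proves (20).

*An auxiliary problem.* Define the continuous function

$$h(s)=\max_{\|u\|=1}\ \min_{\lambda\in\mathcal B}\ \lambda\cdot(q(u)-\gamma(s)^2).$$

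We claim that some maximizer $u$ and corresponding minimizer $\lambda$ satisfy

$$A(\lambda)u=(\lambda\cdot q(u))u,\qquad\lambda\cdot q(u)\ge E(\lambda)-C\Delta.\tag{21}$$

Add $\varepsilon\|\lambda\|^2$ inside the minimum. The minimum becomes differentiable in $q$, with gradient equal to the minimizer $\lambda$. This gives the eigenvector equation at a maximizer $u$. If a unit vector $d$ is orthogonal to $u$ and to all $A_iu$, then

$$q(u\cos\phi+d\sin\phi)=q(u)+(q(d)-q(u))\sin^2\phi.$$

Hence $d^HA(\lambda)d\le\lambda\cdot q(u)$. It follows that at most $L+1$ eigenvalues exceed $\lambda\cdot q(u)$, which gives the inequality in (21). Let $\varepsilon\to0$ along a convergent subsequence.

By (7) and (21), $h(1-C\Delta/N)>0$ for large $C$. Testing $\lambda=\lambda^\circ$ shows that $h(1+C\Delta/N)<0$. Take a root $s$ between these two points, together with $(u,\lambda)$ satisfying (21).

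Since $\lambda^\circ\cdot q(u)\ge\lambda^\circ\cdot\gamma(s)^2\ge E(\lambda^\circ)-C\Delta$, implication (20) applies to both $\lambda$ and $\lambda^\circ$. This proves the first bound in (9). By (4), $\|\mu-\lambda^\circ\|_\infty=o(1)$. As $r(\lambda)=\mu_1/\lambda_1^\circ$, also $\|\lambda-\lambda^\circ\|_\infty=o(1)$.

The restrictions $|\lambda_i-\lambda_i^\circ|\le b$ are therefore inactive. Minimality of $\lambda$ gives (8) for $i\ge2$, and $h(s)=0$ gives it for $i=1$. So $(u,s)$ is feasible for (2). It is optimal by (19), because $h$ is strictly decreasing on $|s-1|\le b$ and is nonnegative at feasible values.

Finally, (7) and (19) give $\nu-E(\mu)\le CN(\log N/N)^{2/3}$. This is at most $\delta_0^2N$ when $C_0$ is large. ■

### C. Proof of Lemma 3.5

The idea is to choose $p$ so that the first-order effect of $q-\bar q$ cancels. Put $\kappa_i=\lambda_i^\circ/(1-\lambda_i^\circ)$. The weights $n_i\kappa_i^2/N$ sum to one. Let $k_1$ and $k_2$ be the weighted means of $\kappa_i$ and $\kappa_i^2$, and define

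$$p_i=\bar q_i(\lambda^\circ)\,\kappa_i\,[1-k_2+(1+k_1)\kappa_i].$$

Direct substitution gives

$$\lambda^\circ\cdot p=(1+k_1)^2N\ge\beta^2N,\qquad\sum_i(\lambda_i^\circ)^2p_i=(k_1+k_2)N.$$

By (9), $\mu\cdot p\asymp N$. Substitution also shows that

$$\psi_i(\mu):=\frac{n_ip_i}{\bar q_i(\mu)^2}-\frac{\mu_i^2}N\sum_k\mu_k^2p_k$$

equals $(1-k_2)\lambda_i^\circ$ at $\mu=\lambda^\circ$. On $\mathcal D$, therefore,

$$\psi_i(\mu)=(1-k_2)\mu_i+O\big(|\mu_i-\lambda_i^\circ|+\sqrt{\Delta/N}\big).$$

Let $d=q^\theta-\bar q(\mu)$. Then $\sum_id_i^2/n_i\le C\Delta$ and $\mu\cdot d=\nu_\theta-E(\mu)=O(\Delta)$. Expand around $\bar q(\mu)$, using $n_i/\bar q_i=(1-\mu_i)^2$ and $\sum_i\mu_i^2\bar q_i=N$:

$$\begin{aligned}\frac{d}{d\theta}\log\omega&=\sum_ip_i\Big(\frac{n_i}{q_i^\theta}-1-\frac{N\mu_i^2}{\sum_k\mu_k^2q_k^\theta}\Big)+O(L)\\&=-2\mu\cdot p-d\cdot\psi(\mu)+O(\Delta)=-2\mu\cdot p+O(\Delta).\end{aligned}$$

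The last step uses the Cauchy–Schwarz inequality. Integration in $\theta$ finishes the proof. ■

### D. Proof of Lemma 3.6

*A reference determinant.* Let $O$ be a real $L\times(L-1)$ matrix whose columns form an orthonormal basis of $\alpha^\perp$. In a suitable basis of $\mathcal G$, we have $\Gamma=PO^T$. Here $P\succ0$, and $P^2$ is the Gram matrix of an $(N-1)\times(L-1)$ standard Gaussian matrix. With probability $1-e^{-cL\ell}$,

$$\|P^2/N-I\|\le\varepsilon:=C\sqrt{L\ell/N},\tag{22}$$

and $L\varepsilon\le C$ by (4).

Let $W=I-\operatorname{diag}(\mu)$ and $\Sigma^\circ=NI-\Gamma\operatorname{diag}(\mu)\Gamma^H$. On the event (22), $P^{-1}\Sigma^\circ P^{-1}$ is within $C\varepsilon$ of $O^TWO$ in norm. In particular, $cNI\preceq\Sigma^\circ\preceq CNI$.

Define $J^\circ$ like $J$, with $\Sigma^\circ$ in place of $\Sigma$. The bordered determinant identity gives

$$\begin{aligned}J^\circ&=(\det\Sigma^\circ)^2\det\big(\Re\,\Gamma_{\mathcal I}^H(\Sigma^\circ)^{-1}\Gamma_{\mathcal I}\big)\\&=e^{O(L\varepsilon)}N^{2L-2}(\det W)^2\,\frac{\alpha_1^2\,(\alpha^TW^{-1}\alpha)}{W_{11}\prod_{i\in\mathcal I}W_{ii}}.\end{aligned}$$

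For the second line we used $\det(O^TWO)=\det W\cdot\alpha^TW^{-1}\alpha$ and

$$O(O^TWO)^{-1}O^T=W^{-1}-\frac{W^{-1}\alpha\alpha^TW^{-1}}{\alpha^TW^{-1}\alpha}.$$

Since $\alpha_1^2\asymp n_1/N$, we get $J^\circ\asymp j$, where

$$j=N^{2L-3}n_1(\det W)^2\Big/\prod_{i\in\mathcal I}W_{ii}.$$

For the crude bound, $\|H\|^2\le CN$ and $\nu_\theta I-S\succ0$ imply $\Sigma\preceq CNI$ and $\Gamma^H\Gamma\preceq CN(I-\alpha\alpha^T)$. At a second-order point, it follows that $J\le(CN)^{2L-2}\alpha_1^2\le C^Lj$.

From now on, assume (22). Take a real-orthonormal eigenbasis $d_k$ of $\Sigma^\circ|_T$, with eigenvalues $\sigma_k$, and put $\Omega=\sum_kd_kd_k^H/\sigma_k$. This matrix depends only on $\Gamma$, and $0\preceq\Omega\preceq(C/N)I$. Also put $\Xi(x)=YQ(x)Y^H-(\operatorname{tr}Q(x))I$. Then

$$\Sigma(x)-\Sigma^\circ=(x-N-\operatorname{tr}Q(x))I-\Xi(x).\tag{23}$$

*Upper bound.* Take $x=E(\mu)+3\rho^2N$. Schur complements are monotone, so $\Sigma\preceq\Sigma(x)$. At a second-order point, the inequality $\log y\le y-1$ gives

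$$J\le J^\circ\exp\operatorname{tr}\big(\Omega(\Sigma(x)-\Sigma^\circ)\big).$$

By Lemma 3.3, the scalar term in (23) contributes $O(L\rho)$. The same lemma gives $\|Q(x)\|\le C/\rho^2$ and $\|Q(x)\|_F^2\le CN/\rho$. Bernstein's inequality with $t=L\ell$ then yields

$$|\operatorname{tr}(\Omega\,\Xi(x))|\le CL\sqrt{\frac\ell{\rho N}}+\frac{CL\ell}{\rho^2N}\le CL\delta\le C.$$

This proves $J\le Cje^{CL\rho}$.

*Positivity and lower bound.* Let $\rho\in\{\delta_0,\delta\}$, and suppose that $\nu_\theta-\lambda_{\max}(S)\ge h$, where $h\le\rho^2N$. Since $x-\nu_\theta\le C\rho^2N$, we have $R(\nu_\theta)\preceq(C\rho^2N/h)R(x)$. The resolvent identity, Lemma 3.3 and $\rho^3N\le\ell$ give

$$|\nu_\theta-N-\operatorname{tr}Q(\nu_\theta)|\le CN\Big(\delta+\frac\ell h\Big),\quad\|Q(\nu_\theta)\|\le\frac{CN}h,\quad\|Q(\nu_\theta)\|_F^2\le CN+\frac{CN^2\ell}{h^2}.\tag{24}$$

First take $h=C_2L\ell$. Apply Bernstein's inequality with $t=L\ell$ on a net of size $e^{O(L)}$ of the unit sphere of $\mathcal G$. Together with (23) and (24), it gives

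$$\|\Sigma-\Sigma^\circ\|\le(C/C_2+o(1))N$$

with probability $1-e^{-cL\ell}$. For large $C_2$ this implies $\Sigma\succ0$, which completes part 1.

Next take $h=1/\delta$. By (4) and (24),

$$\mathbb E\|\Xi(\nu_\theta)\|_F^2\le L^2\|Q(\nu_\theta)\|_F^2=o(N^2),\qquad\mathbb E|\operatorname{tr}(\Omega\,\Xi(\nu_\theta))|^2=\|\Omega\|_F^2\|Q(\nu_\theta)\|_F^2=o(1).$$

The scalar term in (23) has Frobenius norm $o(N)$, and it contributes $O(L\ell\delta)=O(1)$ to the trace against $\Omega$. With probability at least $1/2$, therefore, (22) holds, $\|\Sigma-\Sigma^\circ\|_F=o(N)$ and $|\operatorname{tr}\Omega(\Sigma-\Sigma^\circ)|\le C$. Then $\Sigma\succ0$. The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives $J\ge cJ^\circ\ge cj$. ■

### E. Proof of Theorem 3.2

Put $P=Mn=N/4$, $\psi=\|H\|^2$ and $Z=\psi(H^HH)^{-1}-I\succeq0$. Split $z\in\mathbb C^P$ into $M$ blocks $z_m$ of size $n$, and define

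$$v_1=\min\{z^H(I+Z)z:\ \|z_m\|^2\ge1/M\ \ \forall m\}.$$

Let $v_2$ be the corresponding minimum over positive semidefinite matrices. By the substitution $z=H^Hw$, the largest common gains $\min_mq_m$ available in (2) and (3) are $\psi/(Mv_1)$ and $\psi/(Mv_2)$.

We show that $v_2\le1+o(M/N)$ and $v_1\ge1+cM/N$ with probability tending to one. Since $\psi=(9+o(1))P$, the relaxed gain is then $(9+o(1))n>\epsilon^2$, and the theorem follows.

Apply Lemma 3.3 with a single block of width $P$, $\mu=2/3$ and $\rho=\delta_0$. Note that $\delta_0^2=o(M/N)$. Put $\xi=\kappa M/N$ for a small constant $\kappa$. With probability tending to one, $\lambda_{\min}(H^HH)\ge cN$ and hence

- $\|Z\|\le C$ and $\operatorname{tr}(Z+\xi I)^{-1}\le CN$;
- the matrix $Z$ has $k\ge c\log N$ eigenvalues of size $O(\delta_0^2)$.

Condition on such a spectrum. Then $Z=V\Lambda V^H$, where $\Lambda$ is diagonal and $V$ is Haar unitary.

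*The relaxation.* Let $X_0$ be $1/k$ times the projector onto these $k$ eigenvectors. Its block traces $t_m$ have mean $1/M$ and variance at most $n/(kP^2)$. The matrix $G=\operatorname{diag}((Mt_m)^{-1/2}I_n)$ makes $GX_0G$ feasible with trace one. Moreover,

$$\mathbb E\|(G-I)X_0^{1/2}\|_F^2\le M\sum_m\operatorname{Var}(t_m)\le\frac M{kP}.$$

By Markov's inequality, with probability tending to one,

$$v_2-1\le2\operatorname{tr}(ZX_0)+2\|Z\|\,\|(G-I)X_0^{1/2}\|_F^2=o(M/N).$$

*Rank-one points.* Define

$$\mathcal K=\{x:\|x\|=1,\ x^H\Lambda x\le\xi\},\qquad\Phi(x)=\sum_m\big|\,\|(Vx)_m\|^2-1/M\,\big|.$$

If $v_1\le1+\xi$, then a minimizer $z$ gives a point $x=V^Hz/\|z\|\in\mathcal K$ with $\Phi(x)\le2\xi$. We show that no such point exists.

Every $1$-Lipschitz function of $V$ is subgaussian about its mean at scale $C/\sqrt P$ [20, Thm. 5.17]. For fixed $x$, the function $\Phi(x)$ is $2$-Lipschitz in $V$. Each $\|(Vx)_m\|^2$ has the Beta$(n,P-n)$ law, so $\mathbb E\Phi(x)\ge2c_1\sqrt{M/P}$ for an absolute constant $c_1>0$. Hence

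$$\mathbb P\big(\Phi(x)<c_1\sqrt{M/P}\big)\le2e^{-cM}.\tag{25}$$

The set $\mathcal K$ lies in the ellipsoid $x^H(\Lambda+\xi I)x\le2\xi$. Its Gaussian width is therefore at most $C(\xi\operatorname{tr}(\Lambda+\xi I)^{-1})^{1/2}\le C\sqrt{\kappa M}$. By Sudakov's inequality [19, Sec. 7.4], it has a $\zeta$-net of size $\exp(C\kappa M/\zeta^2)$.

For $\sigma\in\{\pm1\}^M$, let $D_\sigma=\operatorname{diag}(\sigma_mI_n)$. Consider the centered process $\operatorname{tr}(V^HD_\sigma VU)$, indexed by $U=xx^H-x'x'^H$ with $x,x'\in\mathcal K$ and $\|x-x'\|\le\zeta$. Its increments are subgaussian at scale $C\|U-U'\|_F/\sqrt P$. The index set contains zero, has diameter $O(\zeta)$, and is a Lipschitz image of a subset of $\mathcal K\times\mathcal K$.

Apply the generic chaining tail bound and the majorizing measure theorem [19, Secs. 8.5–8.6], and take a union bound over $\sigma$. With probability tending to one,

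$$\sup_{x,x'\in\mathcal K,\ \|x-x'\|\le\zeta}|\Phi(x)-\Phi(x')|\le C(\sqrt\kappa+\zeta)\sqrt{M/P}.$$

Choose $\zeta$ small, and then $\kappa$ much smaller than $\zeta^2$. Applying (25) on the net gives

$$\min_{\mathcal K}\Phi\ge\tfrac12c_1\sqrt{M/P}>2\xi$$

with probability tending to one. Hence $v_1>1+\kappa M/N$. ■
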